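# Perfect simulation for real-valued image models on the infinite lattice

Claude

*Autonomous unpublished manuscript*

*A finitary coding is a translation invariant algorithm that computes each pixel of a random field on $\mathbb Z^d$ exactly from the independent inputs at finitely many sites. For attractive Markov fields with finitely many colors, van den Berg and Steif showed that one exists precisely when there is no phase transition. Here this dichotomy is proved for two classes of homogeneous nearest neighbor models with real values. In the first, the pair potential is any finite even convex function, the site law is any probability measure on $\mathbb R$, and phases are limits with bounded boundary values. In the second, there is no site law, the edge weight is a scale mixture of Gaussians with precisions in a compact subset of $(0,\infty)$, and phases are gradient fields of zero tilt. These fields are massless and their potentials need not be convex. No bound on the running time is claimed.*

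**Keywords** Perfect simulation, finitary coding, monotone coupling, gradient field, phase transition

**AMS Subject Classification** 60G60; 60K35; 68U20.

## 1 Introduction

Coupling from the past [25] runs a Markov chain from all starting states until the copies agree. On $\mathbb Z^d$ they never agree everywhere, but they may agree at a given pixel once finitely many inputs have been examined. This gives a *finitary coding* of the field. The basic question is which fields can be simulated in this way, by any algorithm.

For attractive Markov fields with finitely many colors, van den Berg and Steif [2] found the answer: those with a unique Gibbs measure. Harel and Spinka [17] extended the construction to monotone fields of infinite range, again with finitely many colors. Without monotonicity, high noise [16] or spatial mixing [27] suffices.

Greyscale models such as those of Besag [3] raise three further difficulties.

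First, coupled chains approach each other without meeting. A. Gibbs [14] proved such an approach for the bounded autonormal model on a finite lattice. Huber [18] observed that Wilson's multishift coupler [28] does not apply to this model, and obtained coalescence with an extra Metropolis move. He proposed that the passage from close to equal should be automatic. Another coupler for truncated normals is in [10].

Second, if the values are unbounded there is no largest state from which to start. On $\mathbb Z^d$, Faipeur [9] obtained a finitary coding for a truncated Gaussian field with weak interaction, and finitely dependent approximations for the untruncated field.

Third, an intrinsic prior determines only the differences between pixels. These differences do not form a monotone system, their correlations decay slowly, and a distant boundary can impose any slope. Ray and Spinka [26] coded the gradients of several discrete models, using their cluster representations.

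The results below address all three difficulties.

1. Every one-dimensional family with monotone likelihood ratio has a monotone coupler that takes finitely many values between any two members of the family (Lemma 3.1).

2. For any finite even convex nearest neighbor potential and any site law, there is a finitary coding if all bounded boundary conditions lead to the same limit. Otherwise none of the limits has one (Theorem 4.1). No moment or high noise condition is needed.

3. For intrinsic models whose edge weight is a Gaussian scale mixture, with precisions bounded away from $0$ and $\infty$, the zero-tilt gradient field has a finitary coding if it is unique. Otherwise no zero-tilt state has one (Theorem 6.1).

In both theorems a bounded monotone auxiliary field is sampled first. In Theorem 4.1 it consists of labels that confine most pixels to a fixed interval. In Theorem 6.1 it consists of the precisions on the edges. What then remains is a Gaussian series over all length scales, whose tail must be bounded with certainty from local information. This is done by a regeneration scheme on a tree of blocks.

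Section 2 defines the models and Section 3 builds the coupler. Section 4 treats models with a site law. Section 5 gives the regeneration scheme, and Section 6 applies it to intrinsic models.

## 2 Image models and finitary codings

Write $B(v,r)$ for the cube of radius $r$ about $v$, and $\partial D$ for the set of sites outside $D$ with a neighbor in $D$. Each site carries an independent uniform input, which is split into infinitely many independent uniforms.

A function $Y$ of the inputs is *finitary* if there are events $E_r$ and variables $Y_r$, both determined by the inputs in $B(0,r)$, such that $\mathbb P(E_r)\to1$ and $Y=Y_r$ almost surely on $E_r$. A real variable is *approximable* if for every $\epsilon>0$ it is almost surely within $\epsilon$ of a finitary variable. A *finitary coding* of a law $\mu$ is a translation equivariant function of the inputs that has law $\mu$ and finitary coordinates.

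All rules below commute with translations. Each stage uses fresh uniforms, and those belonging to a finite set are read at its lexicographically first site.

The following obstruction is well known [23, 6]. Here $F_v$ is the translate by $v$ of a function $F$.

**Lemma 2.1** *Suppose $\mu$ has a finitary coding. For every bounded local $F$ and $\epsilon>0$ there is $c>0$ such that, for all large cubes $\Lambda$,*
$$\mu\Big(\sum_{v\in\Lambda}F_v\ge(\mu(F)+\epsilon)|\Lambda|\Big)\le e^{-c|\Lambda|}.\tag{1}$$

*Proof.* Replace $F_v$ by $\sup F$ whenever it is not determined within radius $r$. For large $r$ this raises the mean by less than $\epsilon/2$. Now apply Hoeffding's inequality on each residue class modulo $2r+1$. ∎

**Models with a site law.** Let $\lambda$ be a probability measure on $\mathbb R$, and let $V:\mathbb R\to[0,\infty)$ be even and convex. For finite $D$ and boundary values $b$ on $\partial D$, set
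$$\mu_D^b(d\phi)=Z^{-1}e^{-H_D^b(\phi)}\prod_{v\in D}\lambda(d\phi_v),\qquad H_D^b(\phi)=\sum_{\{u,v\}\cap D\ne\emptyset}V(\phi_u-\phi_v).\tag{2}$$
The sum is over edges, and $\phi=b$ on $\partial D$. A *state* is a weak limit of measures $\mu_{D_n}^{b_n}$, where every site eventually lies in $D_n$ and the $b_n$ are uniformly bounded. Since $\mu_D^b$ is continuous in $b$, every state has the conditional distributions (2).

**Intrinsic models.** Let $\rho$ be a probability measure whose support has least point $\kappa_->0$ and greatest point $\kappa_+<\infty$, and put
$$e^{-V(x)}=\int e^{-\kappa x^2/2}\rho(d\kappa).\tag{3}$$
The precision $\kappa_e$ of an edge plays the role of the line variable in edge preserving restoration [13].

Orient the set $E$ of edges in the positive coordinate directions. Let $\mathcal G\subset\ell^2(E)$ be the closure of the gradients of finitely supported functions, and $\Pi$ the projection onto $\mathcal G$. For $\kappa\in[\kappa_-,\kappa_+]^E$, let $L=\nabla^*\kappa\nabla$. Let $\gamma_\kappa$ be the centered Gaussian law on $\mathbb R^E$ with covariance
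$$\nabla L^{-1}\nabla^*=(\Pi\kappa\Pi|_{\mathcal G})^{-1}\Pi .$$
This operator is strongly continuous in $\kappa$ for the product topology.

Consider translation invariant pairs $(\kappa,\eta)$ with two properties:

- given $\kappa$, the field $\eta$ has law $\gamma_\kappa$;
- given $\eta$, the $\kappa_e$ are independent with laws proportional to $e^{-\kappa\eta_e^2/2}\rho(d\kappa)$.

The law of $\eta$ in such a pair is a *zero-tilt state*. Biskup and Spohn [5] showed that every ergodic gradient Gibbs measure of zero tilt for (3) has this form.

## 3 A coupler for monotone likelihood ratios

Fix a probability measure $\sigma$ on $\mathbb R$ and a Poisson process of points $(x,t)$ with intensity $\sigma\otimes dt$ on $\mathbb R\times(0,\infty)$. For positive $\sigma$-integrable $g$, let $S(g)$ be the position $x$ of the point that minimizes $t/g(x)$. This race is a known sampling device [22, 1]. What is needed here is its behavior under the likelihood ratio order. Throughout, increasing means nondecreasing.

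**Lemma 3.1** *The law of $S(g)$ is proportional to $g\sigma$. If $g/g^-$ and $g^+/g$ are increasing, then almost surely $S(g^-)\le S(g)\le S(g^+)$, and $S(g)$ lies in a finite set determined by $g^-$, $g^+$ and the Poisson process.*

*Proof.* The points $(x,t/g(x))$ form a Poisson process of intensity $g\sigma\otimes dt$. This gives the law of $S(g)$ and the almost sure uniqueness of the winner.

Let $(x_0,t_0)$ win for $g^-$ and $(x,t)$ win for $g$. If they differ, multiplying the two strict inequalities gives $g(x)/g^-(x)>g(x_0)/g^-(x_0)$. Hence $x\ge x_0$, and likewise $S(g)\le S(g^+)$. As $g/g^+$ is decreasing,
$$\frac t{g^+(x)}=\frac t{g(x)}\,\frac{g(x)}{g^+(x)}\le\frac{t_0}{g(x_0)}\,\frac{g(x_0)}{g^+(x_0)}=\frac{t_0}{g^+(x_0)}.$$
Only finitely many points satisfy this inequality. ∎

**Remark 3.1** *The lemma covers the truncated normals of [18]. It also gives the rounding property of multishift coupling. Take $\sigma=N(0,1)$ and $g_\theta(x)=e^{\theta x}$, so that $S(g_\theta)\sim N(\theta,1)$. As rationals $\theta'\uparrow\theta$ and $\theta''\downarrow\theta$, the difference $S(g_{\theta''})-S(g_{\theta'})$ decreases, takes finitely many values, and has mean tending to $0$. So it is eventually $0$. Thus if $\theta$ is approximable and independent of the Poisson process, then $S(g_\theta)$ is finitary.*

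For nonnegative functions on a product of subsets of $\mathbb R$, write $f\preceq f'$ if
$$f(x)f'(y)\le f(x\wedge y)f'(x\vee y)\quad\text{for all }x,y.$$
Call $f$ MTP$_2$ if $f\preceq f$. Two facts from Karlin and Rinott [19] are used. The relation $\preceq$ survives integration of the same coordinates against a product measure. It also implies stochastic order of the normalized laws.

Note that $f\preceq f'$ if $f$ is MTP$_2$ and $f'/f$ is increasing. Also, $e^{-V(x-y)}$ is MTP$_2$ when $V$ is convex.

Let $I$ be countable, and let $\sigma_i$ be a probability measure on $\Omega_i\subset\mathbb R$ for each $i\in I$. Let $\mathcal D$ be a family of finite sets that covers $I$ and is closed under finite unions. A *monotone system* assigns to each $D\in\mathcal D$ two bounded positive MTP$_2$ functions $f_D^\pm$ on $\prod_{i\in D}\Omega_i$, subject to the following condition. For $D\subseteq D'$, any values $z$ on $D'\setminus D$, and $f=f_{D'}^\pm(\cdot,z)$,
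$$f/f_D^-\ \text{ and }\ f_D^+/f\ \text{ are increasing.}\tag{4}$$

Give each index an independent uniform priority and an independent Poisson process. Draw $X^{D,\pm}$ from the law proportional to $f_D^\pm\prod\sigma_i$ one coordinate at a time, in order of priority, by applying $S$ to the conditional density given the earlier coordinates. This is a version for real values of the sandwich in [17].

**Lemma 3.2** *Almost surely, for $D\subseteq D'$,*
$$X^{D,-}\le X^{D',-}\le X^{D',+}\le X^{D,+}\quad\text{on }D.$$
*If the limits $X^\pm$ have the same one-site marginals, then for each $i$ almost surely $X_i^{D,-}=X_i^{D,+}$ for all large $D$.*

*Proof.* Suppose $X^{D',\pm}\le X^{D,+}$ at the indices of $D$ that precede $i\in D$. Let $g$ and $g^+$ be the densities used at $i$ by these two samples. Then $g$ is proportional to an integral over $z$ of functions $g_z$, where $g_z$ comes from $f_{D'}^\pm(\cdot,z)$ by fixing the earlier coordinates of $D$ and integrating the later ones.

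By (4), $f_{D'}^\pm(\cdot,z)\preceq f_D^+$. Fixing coordinates at ordered values preserves $\preceq$, and so does integration. Thus $g_z\preceq g^+$. This relation is linear in $g_z$, so $g^+/g$ is increasing, and Lemma 3.1 continues the induction. The lower bound is symmetric, and the middle inequality is the case $D=D'$.

Fix $D\ni i$. By Lemma 3.1, all the values $X_i^{D',\pm}$ with $D'\supseteq D$ lie in one finite set, so both limits are attained. Ordered variables with the same law are equal. ∎

Once $X_i^{D,-}=X_i^{D,+}$, no larger set can change the value. The common limit is therefore finitary whenever the system itself is computed finitarily.

## 4 Perfect simulation of models with a site law

Let $0<\delta\le5^{-d}/6$ and $M>0$. Given $\phi$, attach independent *labels* $s_v\in\{-1,0,1\}$ with the following probabilities $\ell(s_v\mid\phi_v)$.

| | $s_v=-1$ | $s_v=0$ | $s_v=1$ |
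|---|---|---|---|
| $\phi_v<-M$ | $1$ | $0$ | $0$ |
| $-M\le\phi_v\le M$ | $\delta$ | $1-2\delta$ | $\delta$ |
| $\phi_v>M$ | $0$ | $0$ | $1$ |

The function $\ell$ is MTP$_2$, and a zero label guarantees $|\phi_v|\le M$. The added noise, an idea from [21], keeps nonzero labels from carrying much information.

For $K\ge0$, let $\lambda^K$ be $\lambda$ conditioned on $[K,\infty)$, or the point mass at $K$ if this set is null.

**Lemma 4.1** *Fix $K$ and $\delta$. For all large $M$ the following holds on every torus. Let each site have its own site law, equal to $\lambda$, to $\lambda^K$, or to a point mass in $[-K,K]$. Then, given the labels on any set of other sites, $|\phi_v|>M$ has probability at most $\delta$.*

*Proof.* It is shown that $\phi_v>M$ has probability at most $\delta/2$. Assume $\lambda(M,\infty)>0$, as otherwise there is nothing to prove.

Conditioning on a label multiplies the site law by $\ell(s\mid\cdot)$. Every resulting site law has density $\preceq$ that of the probability measure $\sigma\propto\ell(1\mid\cdot)\lambda^K$. So it suffices to treat the torus with $\sigma$ at all $N$ sites.

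Choose an interval $J=[K,K+a]$ with $\lambda^K(J)>0$. Then $\sigma(J)\ge\delta\lambda^K(J)$. The normalizing constant is therefore at least $c^N$, where $c=\delta\lambda^K(J)e^{-dV(a)}$ does not depend on $M$.

Let $\tau=\sigma(M,\infty)$, and let $N_M$ count the sites above $M$. Since $V\ge0$, it follows that $\mathbb E\,\tau^{-N_M}\le(2/c)^N$. By Jensen's inequality and symmetry,
$$\mathbb P(\phi_v>M)\le\frac{\ln(2/c)}{\ln(1/\tau)},$$
which tends to $0$ as $M\to\infty$. The lower tail is treated in the same way, by comparison with $\ell(-1\mid\cdot)\lambda$ restricted to $(-\infty,-K]$. ∎

Revealing the labels one at a time shows that the nonzero labels are dominated by independent percolation of density $3\delta$. This remains true at the other sites when some labels are fixed. By the choice of $\delta$, the clusters of this percolation have exponential tails, even if steps of length two are allowed.

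The lemma applies to $\mu_D^b$ by placing point masses outside $D$. As $\delta$ is arbitrary, these measures are tight for bounded $b$, so states exist.

**Theorem 4.1** *Let $\lambda$ be any probability measure on $\mathbb R$ and $V$ any finite even convex potential. The following are equivalent.*

*(a) There is exactly one state.*

*(b) Some state has a finitary coding.*

*(c) Some translation invariant state satisfies the conclusion of Lemma 2.1.*

*Proof.* Lemma 2.1 shows that (b) implies (c).

Assume (a), and call the state $\mu$. It is translation invariant. Take $M$ from Lemma 4.1 with $K=0$, such that $\pm M$ are not atoms of $\phi_0$ under $\mu$. By tightness and uniqueness,
$$\mu_D^b\to\mu\ \text{ as } r\to\infty,\ \text{ uniformly over } D\supseteq B(0,r)\text{ and }|b|\le M.\tag{5}$$
By the choice of $M$, the laws of the labels converge as well.

Call a finite set *sealed* if all labels on its boundary are zero. Unions of sealed sets are sealed. Let $D_\Lambda$ be the largest sealed subset of a cube $\Lambda$. The event $D_\Lambda=D$ depends only on labels outside $D$. Hence
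$$\text{given } D_\Lambda=D\text{ and }(\phi,s)\text{ off }D,\text{ the law inside is }\mu_D^b\text{ with its labels, and }|b|\le M.\tag{6}$$
Under the percolation bound, $D_\Lambda$ contains any fixed cube with probability tending to $1$ as $\Lambda\uparrow\mathbb Z^d$.

*Sampling the labels.* On a torus with site law $\lambda$, the law of the labels is MTP$_2$. By Lemma 4.1, each label has conditional probability at least $\delta(1-\delta)$.

For finite $D$, consider the law of $s_D$ given that all other labels equal $\pm1$. Let $f_D^\pm$ be its limit along a sequence of tori, chosen so that all these limits exist. They form a monotone system that commutes with translations.

By (5) and (6), applied on the torus, both $f_\Lambda^+$ and $f_\Lambda^-$ converge to the law of the labels under $\mu$. Lemma 3.2 now gives a finitary coding of that law. The percolation bound passes to the limit.

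*Sampling the field.* Given $s$, take $\Omega_v=\{x:\ell(s_v\mid x)>0\}$ and $\sigma_v\propto\ell(s_v\mid\cdot)\lambda$. Let $\mathcal D$ consist of the sealed sets, and put $f_D^\pm=\exp(-H_D^{\pm M})$. All possible values on the boundary of a sealed set lie in $[-M,M]$, so convexity of $V$ gives (4). For the same reason, $\mu(\cdot\mid s)$ lies stochastically between the laws of $X^{D,-}$ and $X^{D,+}$. It remains to show that $X^-=X^+$.

Let $m_D(s)$ be the conditional mean of $\tanh\phi_0$ given the labels under $\mu_D^M$. It is increasing in $s_D$, and it equals $\mathbb E[\tanh X_0^{D,+}\mid s]$. For $b\le M$, the labels under $\mu_D^b$ are stochastically smaller than those under $\mu_D^M$. So the mean of $m_D$ under $\mu_D^b$ is at most $\mu_D^M(\tanh\phi_0)$. By (6) and then (5),
$$\mathbb E\tanh X_0^+\le\mathbb E\big[\mu_{D_\Lambda}^M(\tanh\phi_0);\,0\in D_\Lambda\big]+\mathbb P(0\notin D_\Lambda)\longrightarrow\mu(\tanh\phi_0).$$
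Similarly $\mathbb E\tanh X_0^-\ge\mu(\tanh\phi_0)$. Thus $X^-=X^+$, and Lemma 3.2 proves (b).

*The converse.* Let $\mu$ be as in (c), and let $F$ be a continuous increasing local function with values in $[0,1]$. It suffices to show that $\mu'(F)\le\mu(F)$ for every state $\mu'$. Reflecting the values gives the reverse inequality, and such functions determine a measure.

Suppose the inequality fails. By monotonicity there are $\epsilon>0$, $K$ and sets $D_n$ exhausting $\mathbb Z^d$ with $\mu_{D_n}^K(F)\ge\mu(F)+3\epsilon$. Enlarge $K$ so that it also bounds the boundary values defining $\mu$, and take $M$ from Lemma 4.1.

Fix a large cube $\Lambda$. Let $\pi$ be the model on a much larger torus, with site law $\lambda$ on $\Lambda$ and $\lambda^K$ elsewhere. For each $v\in\Lambda$, some $D_n+v$ contains $\Lambda$ and the sites on which $F_v$ depends. If the torus is large enough, $\pi$ dominates each of these measures $\mu_{D_n+v}^K$. So $\pi(F_v)\ge\mu(F)+3\epsilon$ for all $v\in\Lambda$, and
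$$\pi\Big(\sum_{v\in\Lambda}F_v\ge(\mu(F)+2\epsilon)|\Lambda|\Big)\ge\epsilon.\tag{7}$$

Call $v$ high if $|\phi_v|>M$. Let $A$ consist of $\Lambda^c$ and the high sites joined to it by chains of high sites with steps of graph length at most two. Let $D$ be the set of sites at graph distance at least two from $A$. No edge leaving $D$ has a high endpoint, and the percolation bound gives $\mathbb E_\pi|\Lambda\setminus D|=O(|\partial\Lambda|)$.

So, with probability tending to $1$, the set $D$ omits at most $(|\Lambda||\partial\Lambda|)^{1/2}$ sites of $\Lambda$. There are $e^{o(|\Lambda|)}$ such sets. By (7), one deterministic such $D$ satisfies $\pi(G_1\cap G_2)\ge e^{-o(|\Lambda|)}$, where:

- $G_1$ says that none of the $n=o(|\Lambda|)$ edges leaving $D$ has a high endpoint;
- $G_2$ says that those $F_v$, $v\in\Lambda$, which depend only on $\phi_D$ sum to at least $(\mu(F)+\epsilon)|\Lambda|$.

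On $G_1$ the edges leaving $D$ contribute between $0$ and $nV(2M)$ to the energy. Therefore
$$\mu(G_2\mid G_1)\ge e^{-2nV(2M)}\pi(G_2\mid G_1).$$
Since $G_1$ is closed, Lemma 4.1 also gives $\mu(G_1)\ge(1-3\delta)^{2n}$. Hence $\mu(G_2)\ge e^{-o(|\Lambda|)}$, contradicting (1). ∎

**Remark 4.1** *The theorem turns uniqueness results into exact codings. It applies to Besag's prior on $[0,1]$ at every interaction strength [11], and to the Gaussian free field with any positive mass. For the lattice $\varphi^4$ model, states are tempered Gibbs measures [20]. So that model has a finitary coding throughout its uniqueness regime, including the critical point when $d\ge3$ [15].*

## 5 Regeneration across scales

In this section $\kappa\in[\kappa_-,\kappa_+]^E$ is a given finitary field, and the goal is to sample $\gamma_\kappa$. After rescaling, assume $\kappa_+\le1/(4d)$. Then $P=I-L$ has spectrum in $[0,1]$. Attach each edge to its initial site, and write $\mathcal E(\psi)=\sum_e\kappa_e\nabla\psi(e)^2$.

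For $\xi$ indexed by sites and edges, set
$$A\xi(v)=\Big(2-2\sum_{e\ni v}\kappa_e\Big)^{1/2}\xi(v)+\sum_{e\ni v}\kappa_e^{1/2}\xi(e).$$
Then $AA^*=I+P$, so $\sum_{n\ge0}P^nAA^*P^n=L^{-1}$. If $\xi_0,\xi_1,\dots$ have independent standard normal entries, it follows that
$$\eta=\sum_{n\ge0}\nabla P^nA\xi_n\tag{8}$$
has law $\gamma_\kappa$. The same identity gives the deterministic bound
$$\mathcal E\Big(\sum_nP^nA\xi_n\Big)\le\sum_n|\xi_n|^2.\tag{9}$$

The terms with $n\ge t$ contribute variance $\|L^{-1/2}P^t\nabla^*\mathbf 1_e\|^2$ to $\eta_e$. This is continuous in $\kappa$ and decreases to $0$. By Dini's theorem, its supremum $\epsilon(t)^2$ over $\kappa$ and $e$ tends to $0$. By Cauchy–Schwarz,
$$|\nabla P^t\psi(e)|\le\epsilon(t)\,\mathcal E(\psi)^{1/2}\tag{10}$$
for finitely supported $\psi$.

Choose $0=t_0<t_1<\cdots$ so that, with $r_k=t_k+1$ and for all $k\ge1$,
$$\epsilon(t_k)\le2^{-k},\qquad r_{k+1}\ge22r_k,\qquad 2d\,4^k(23r_k)^d\,\epsilon(t_{k+1})^2\le\tfrac15.\tag{11}$$
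The noise $\xi_n$ has *level* $k$ if $t_{k-1}\le n<t_k$. Noise of level $k$ at $v$ affects (8) only in $B(v,r_k)$.

**Lemma 5.1** *For each $j\in\{-10,\dots,10\}^d$ there are finitary partitions $\mathcal P_1^j,\mathcal P_2^j,\dots$ of $\mathbb Z^d$, each refining the next, with these properties.*

*(i) Each block $Q\in\mathcal P_k^j$ has a center $x_Q$ with $B(x_Q,4r_k)\subseteq Q\subseteq B(x_Q,11r_k)$. Distinct centers are more than $10r_k$ apart.*

*(ii) For every $v$ and $k$ there is a $j$ such that $B(v,r_k)$ lies in one block of $\mathcal P_k^j$.*

*Proof.* Independently for each $k$, build a maximal set $N_k$ of sites at sup distance more than $10r_k$ from each other, greedily in order of independent uniform priorities. It is finitary because decreasing chains of priorities with bounded steps are finite.

Take the centers to be $N_k+r_kj$. Starting from singletons, assign each block of level $k-1$ to the center nearest its first site, breaking ties lexicographically. These blocks have diameter at most $r_k$ by induction and (11), which gives (i). Every site is within $r_k$ of $N_k+r_kj$ for some $j$, which gives (ii). ∎

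Condition on $\kappa$ and the partitions. Assign the level $k$ noise at $v$ to the block provided by (ii), using the first possible $j$. Let $\xi_Q$ be the vector of noise assigned to $Q$, and let $Z_Q$ be its contribution to (8). Then $Z_Q$ is linear in $\xi_Q$ and is supported in $Q$.

Sort the blocks into $2\cdot21^d$ *classes* according to $j$ and the parity of the level. Each class is a forest under inclusion, and different classes use disjoint noise. Fix one class. The proper ancestors of a block of level $k$ then use only those $\xi_n$ with $n\ge t_{k+1}$.

For $Q$ of level $k$, let $\mathcal E_Q$ be the part of $\mathcal E$ inside $B(x_Q,12r_k)$. Let $|\cdot|_Q$ be the $\ell^2$ norm on the edges attached to $Q$. Define a nonnegative quadratic form by
$$\Phi_Q(y)=3^{-d}2^{-k-2}\min_\psi\Big\{\mathcal E_Q(\psi)+4^k\,|y-\nabla P^{t_k}\psi|_Q^2\Big\}.$$

**Lemma 5.2** *For blocks of level $k$, and a constant $C=C(d,\kappa_-,\kappa_+)$:*

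*(i) $\Phi_Q(y)\le4^k|y|_Q^2$;*

*(ii) $\sum_Q\Phi_Q(\nabla P^{t_k}\psi)\le2^{-k-2}\mathcal E(\psi)$;*

*(iii) if $\Phi_Q(y)\le1$, then $|y(e)|\le C2^{-k/2}$ for every edge attached to $Q$.*

*Proof.* For (i) take $\psi=0$. For (ii), each site lies in at most $3^d$ of the cubes $B(x_Q,12r_k)$.

For (iii), the values of $\nabla P^{t_k}\psi$ on $Q$ depend only on $\psi$ in this cube, modulo constants. Subtract the mean of $\psi$ over the cube, reflect across the faces, and multiply by a linear cutoff. By the Poincaré inequality, this gives a finitely supported extension of energy at most $C'\mathcal E_Q(\psi)$. Both terms in the minimum are at most $3^d2^{k+2}$, so (10) and (11) finish the proof. ∎

Now consider the following experiment on a block $T$ and its descendants.

**EXPERIMENT** *Input:* $T$

1) **Draw** independent standard normal vectors $\xi_Q$ for $T$ and its descendants.
2) **Declare** $T$ cut.
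3) **For** each proper descendant $Q$, by decreasing level and lexicographically within a level, do steps 4 and 5.
4) **Let** $Q^*$ be its lowest cut proper ancestor, and $y_Q\leftarrow\sum_{Q\subsetneq R\subseteq Q^*}Z_R$.
5) **Declare** $Q$ cut with probability $\big(1-e^{\Phi_Q(y_Q)-1}\big)_+$.

A cut guarantees that the incoming signal $y_Q$ is small, and hides that signal from all later decisions inside $Q$. The *cluster* of a cut block $R$ consists of $R$ and the uncut blocks $Q$ with $Q^*=R$. Thus $y_Q$ depends only on the noise in the cluster of $Q^*$.

**Lemma 5.3** *Let $p_Q$ be the conditional probability that $Q$ is cut, given all earlier decisions but not the noise. Then $p_Q\ge1/2$.*

*Proof.* Fix the earlier decisions. For $Q$ and each earlier block $Q'$, the signal is then a fixed linear function of the noise $\xi$.

Consider the earlier blocks $Q'$ of level $i$ whose lowest cut proper ancestor is a given $R$. On each of them, $y_{Q'}$ agrees with the sum of $Z_{R'}$ over the blocks $R'$ of level greater than $i$ in the cluster of $R$. This sum has the form $\nabla P^{t_i}\psi$. By (9), $\mathcal E(\psi)$ is at most the squared norm of the noise in that cluster. Clusters are disjoint, so Lemma 5.2(ii), summed over $R$ and $i$, gives
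$$\sum_{Q'}\Phi_{Q'}(y_{Q'})\le\tfrac14|\xi|^2\quad\text{for all }\xi.\tag{12}$$

Each cut multiplies the density of $\xi$ by $(1-e^{\Phi-1})_+$, which is even and log-concave. Each failure to cut multiplies it by $e^{\Phi}\min\{e^{-\Phi},e^{-1}\}$, whose second factor is even and log-concave. By (12), the conditional density is $e^{-|\xi|^2/4}$ times an even log-concave function.

Such a density has mean zero, and its covariance is at most $2I$ by the Brascamp–Lieb inequality [7]. If $Q$ has level $k$, Lemma 5.2(i) and (11) therefore give
$$\mathbb E[\Phi_Q(y_Q)\mid\text{earlier decisions}]\le2\cdot4^k\,d|Q|\,\epsilon(t_{k+1})^2\le\tfrac15 .$$
Finally, $(1-e^{x-1})_+\ge(1-e^{-1})(1-x)$ for $x\ge0$, and $\frac45(1-e^{-1})>\frac12$. ∎

The uniform lower bound allows cuts to be announced in advance, as in the multigamma coupler of Murdoch and Green [24].

**Theorem 5.1** *If $\kappa\in[\kappa_-,\kappa_+]^E$ has a finitary coding, then so does the pair $(\kappa,\eta)$ in which $\eta$ has conditional law $\gamma_\kappa$.*

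*Proof.* An approximable sample is built first, and is then made exact.

*An approximable sample.* Give each block a uniform $u_Q$. The *run from $T$* declares $T$ cut, and visits its proper descendants in order, declaring $Q$ cut when $u_Q\le p_Q$. It then draws the noise from its conditional law given all decisions. This reproduces the law of the experiment.

At every stage the conditional density of the noise factors over clusters. So $p_Q$ depends only on the earlier decisions inside $Q^*$, and is the same as in the experiment on $Q^*$. Likewise the noise of each cluster can be drawn separately, with a second uniform belonging to its top block.

Call $Q$ *regenerating* if $u_Q\le1/2$. By Lemma 5.3, such a block is cut in the run from every ancestor. Inside $Q$, each of these runs coincides with the run from $Q$.

Every block has infinitely many regenerating ancestors. Hence $\xi_Q$ stabilizes as the starting block rises, and its final value is finitary. Runs from the distinct blocks of any one level produce independent standard normal noise, so the final noise has this law too. Doing this independently in every class defines $\eta\sim\gamma_\kappa$ through (8).

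Let $e$ be attached to a regenerating block $Q$ of level $k$, and let $T$ be a regenerating proper ancestor. Splitting the chain of ancestors at its cuts gives
$$\sum_{Q\subsetneq R\subseteq T}Z_R(e)=\sum_{\substack{Q\subseteq R\subsetneq T\\ R\text{ cut}}}y_R(e).$$
Every block on the right has $\Phi_R(y_R)<1$. By Lemma 5.2(iii), the sum is at most $C\sum_{i\ge k}2^{-i/2}$ in absolute value.

Letting $T$ rise shows that the run from $Q$ determines the contribution of this class to $\eta_e$ up to that error, whatever the remaining inputs are. There are finitely many classes, so $\eta_e$ is approximable.

*An exact sample.* Use the partitions $\mathcal P_k^0$. Let $Q^\circ$ be the set of sites of $Q$ whose neighbors all lie in $Q$. Let $E(Q)$ be the set of edges with both ends in $Q^\circ$. Stage $k=1,2,\dots$ will make the values on $E(Q)$ finitary for each block $Q$ of level $k$, and these values will then be frozen.

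At stage $k$, let $\mathcal H_Q$ consist of the gradients of functions supported in $Q^\circ$ that have zero gradient on the frozen edges. Use the inner product weighted by $\kappa$. Subtract from $\eta$ its projection onto $\mathcal H_Q$, and add a fresh standard Gaussian element of $\mathcal H_Q$. These subspaces of $\mathcal G$ are finite dimensional and involve disjoint sets of edges, so the update preserves $\gamma_\kappa$.

Given the old field, the new values on $E(Q)$ form a nondegenerate Gaussian on the affine space of gradients on $E(Q)$ that agree with the frozen values. This space and the covariance are finitary, and the mean is approximable. Choose finitary affine coordinates in which the covariance is the identity, and draw each coordinate as in Remark 3.1. The new values on $E(Q)$ are then finitary. Draw the other edges of $Q$ from their conditional Gaussian law. They remain approximable.

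By maximality, $N_k$ has density at least $(20r_k+1)^{-d}$. So Lemma 5.1(i) shows that a given edge is frozen at stage $k$ on an event that depends only on $N_k$ and has probability bounded below. These events are independent, so every edge is eventually frozen. The limit field is finitary and has conditional law $\gamma_\kappa$. ∎

## 6 Perfect simulation of intrinsic models

It remains to sample the precisions. Their monotonicity was found by Buchholz [8] for mixtures of two Gaussians, and the proof below includes the general case.

**Theorem 6.1** *Let $d\ge2$, and let $V$ be given by (3), with $\rho$ compactly supported in $(0,\infty)$. Zero-tilt states exist. If there is exactly one, it has a finitary coding. If there is more than one, none of them has a finitary coding.*

*Proof.* For finite $D\subset E$, let $\kappa^D$ equal $\kappa_-$ on $D$ and $\kappa$ elsewhere. Then
$$\gamma_\kappa(d\eta)=w_D(\kappa)^{-1}\exp\Big(-\tfrac12\sum_{e\in D}(\kappa_e-\kappa_-)\eta_e^2\Big)\gamma_{\kappa^D}(d\eta).\tag{13}$$
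The normalizing constant $w_D$ is positive and continuous on $[\kappa_-,\kappa_+]^E$.

Call a law $\nu$ of $\kappa$ *consistent* if, for every $D$, the conditional law of $\kappa_D$ given the other precisions is proportional to $w_D\,\rho^{\otimes D}$. Draw $\kappa\sim\nu$ and then $\eta\sim\gamma_\kappa$. By (13), $\kappa$ given $\eta$ has the product law required in Section 2 exactly when $\nu$ is consistent. In that case the law of $\eta$ determines $\nu$. So zero-tilt states correspond bijectively to translation invariant consistent laws.

For distinct $e,e'\in D$,
$$\frac{\partial^2\ln w_D}{\partial\kappa_e\,\partial\kappa_{e'}}=\tfrac14\operatorname{Cov}_{\gamma_\kappa}(\eta_e^2,\eta_{e'}^2)=\tfrac12\big(\mathbb E_{\gamma_\kappa}\eta_e\eta_{e'}\big)^2\ge0,$$
so $w_D$ is MTP$_2$ in $\kappa_D$. For $D\subseteq D'$, equation (13) gives $w_{D'}(\kappa)=w_{D'}(\kappa^D)\,w_D(\kappa)$.

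It follows that $w_D(\cdot,z')/w_D(\cdot,z)$ is increasing when the outside values $z\le z'$ differ on finitely many edges. By continuity this holds for all $z\le z'$. Therefore $f_D^\pm=w_D(\cdot,\kappa_\pm)$ is a monotone system with $\sigma_e=\rho$.

The laws $\nu^\pm$ of its limits $X^\pm$ are translation invariant, and they are consistent by continuity of $w_D$. Every consistent law lies stochastically between them. So zero-tilt states exist, and there is only one exactly when $\nu^-=\nu^+$. In that case Lemma 3.2 codes $\kappa$, and Theorem 5.1 codes $\eta$.

Now suppose $\nu^-\ne\nu^+$, and that some zero-tilt state has a finitary coding. Drawing each $\kappa_e$ given $\eta_e$ gives a finitary coding of the corresponding law $\nu$.

Let $D$ be the set of edges inside a cube $\Lambda$. Under $\gamma_\kappa$, the vector $\eta_D$ is Gaussian on the space of gradients on $\Lambda$, with precision form
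$$\sum_{e\in D}\kappa_eh_e^2+q_z(h).$$
Here $z$ denotes the precisions off $D$, and $q_z(h)$ is the least energy off $D$ of an extension of $h$ in $\mathcal G$. The form $q_z$ has rank $O(|\partial\Lambda|)$, and $q_z\le(\kappa_+/\kappa_-)q_{z'}$ for all $z,z'$. So changing $z$ multiplies the determinant of the precision by $e^{O(|\partial\Lambda|)}$.

Since $w_D^2$ is a ratio of two such determinants, the marginals on $D$ of any two consistent laws agree up to a factor $e^{O(|\partial\Lambda|)}$.

The laws $\nu^\pm$ are ordered and distinct, so under at least one of them some $\kappa_e$ has a different mean than under $\nu$. Under that law, the average of the translates of $\kappa_e$ in $D$ differs from $\nu(\kappa_e)$ by a fixed amount with probability bounded below. Under $\nu$, the same event has probability at least $e^{-O(|\partial\Lambda|)}$. This contradicts Lemma 2.1. ∎

**Remark 6.1** *Both alternatives occur. If the potential (3) is uniformly convex, the zero-tilt state is unique by Funaki and Spohn [12]. Buchholz [8] proves uniqueness for almost all mixtures of two Gaussians, including nonconvex ones. For suitable mixtures of two Gaussians in $d=2$, Biskup and Kotecký [4] construct two zero-tilt states, and these therefore have no finitary coding.*

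## 7 Conclusions

For the two classes treated here, continuous values, unbounded values and the absence of a mass do not obstruct perfect simulation on the infinite lattice. Coexistence of phases is the only obstruction. For attractive models with a site law this confirms Huber's proposal in a strong form: convergence from bounded boundary values, at any rate however slow, already yields exact samples.

The constructions work with exact real numbers and finite dimensional conditional laws, and they give no bound on the coding radius. The massless result uses the conditionally Gaussian form (3) and both bounds on the precisions. It does not cover nonzero tilt, general uniformly convex potentials, or the intrinsic total variation prior.
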